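# Stability of model-based stochastic optimization under adaptive divergences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accurate models make stochastic optimization stable when the divergence defining the updates is fixed. We ask whether this remains true for the adaptive divergence of AdaGrad, and find that the ranking of the models changes. Consider convex problems on $\mathbb{R}^n$ with bounded solution sets and subgradients of root-mean-square size $O(\|x\|^p)$. For the linear and truncated models, the critical exponent is $p=1+\Theta(1/n)$. Below it, the iterates are almost surely bounded for every stepsize, with no smoothness or projection. Above it, they can escape to infinity on deterministic problems. The exact proximal model does worse: its iterates can be almost surely unbounded on a two-dimensional interpolation problem with $p=0$.

## 1 Introduction

We study adaptive methods for the stochastic convex problem

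$$\text{minimize}\;\; F(x)=\mathbb{E}_P[f(x;S)]\quad\text{over } x\in\mathbb{R}^n. \tag{1}$$

Each $f(\cdot;s):\mathbb{R}^n\to\mathbb{R}$ is convex, $F$ is finite, and we assume throughout that $\mathcal{X}^\star=\operatorname{argmin}F$ is nonempty and bounded.

A model-based method draws $S_k\overset{\rm iid}{\sim}P$ and minimizes a model $f_{x_k}(\cdot;S_k)$ of the sampled loss plus a divergence from $x_k$. For a fixed Bregman divergence, Asi and Duchi [1, Cor. 3.1] prove that accurate models with square-summable stepsizes have bounded iterates however fast the gradients grow, provided the variance at the optimum is finite. When the losses share a minimizer, truncated models also suffice [1, Lemma 4.1]. The same paper proposes combining models with AdaGrad [6, 9]:

$$x_{k+1}=\operatorname*{argmin}_x\Big\{f_{x_k}(x;S_k)+\frac1{2\alpha}\|x-x_k\|_{H_k}^2\Big\},\qquad H_k=\operatorname{diag}\Big(\delta^2I+\sum_{i\le k}g_ig_i^T\Big)^{1/2}. \tag{2}$$

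Here $g_i=f'(x_i;S_i)$, and we include the usual initialization $\delta>0$. Their convergence rate for this method assumes a bounded domain, which leaves open whether better models also stabilize it.

### 1.1 Approach and Contribution

We call the iteration *stable* if $\sup_k\|x_k\|<\infty$ with probability 1, and classify problems by their growth.

**Assumption A($p$).** *For some $L<\infty$ and all $x$, $\;\mathbb{E}\|f'(x;S)\|^2\le L^2(1+\|x\|)^{2p}$.*

For a given model, let $p_n^\star$ be the supremum of the exponents for which A($p$) guarantees stability on $\mathbb{R}^n$. For the linear model (ordinary AdaGrad) and the truncated model, we prove

$$1+\frac{10^{-6}}{n}\;\le\;p_n^\star\;\le\;1+\frac{52}{n-29}, \tag{3}$$

where the upper bound requires $n\ge30$. Thus $p=1$, the classical condition for stochastic gradient methods [14], is exactly the largest exponent that works in every dimension. For the exact model, even A(0) is insufficient in dimension two. We have not optimized the constants in (3).

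Both bounds come from one effect: when a diagonal entry of $H_k$ grows, it magnifies the displacement already present in that coordinate. An escape requires polynomial magnification at every scale, and the growth of $\det H_k$ limits the total available.

### 1.2 Related work

Stability of accurate Euclidean models is due to Asi and Duchi [2]. The original AdaGrad analyses [6, 9] depend on the diameter of the domain or of the trajectory, and Orabona and Pál [12] show that such mirror descent methods can fail against an adversary on unbounded domains. For deterministic smooth convex objectives, Traoré and Pauwels [16] prove convergence of the iterates and Liu et al. [8] give rates. Attia and Koren [3] treat smooth stochastic problems with scalar stepsizes. The recent AdaGrad upper bounds of Ou and Wang [13] assume bounded iterates, and those of Kovalev [7] use projections.

The closest work is that of Besançon and Le [4], who study deterministic $(L_0,L_1)$-smooth convex functions, a class that permits exponential growth. They prove that diagonal AdaGrad converges for small stepsizes, and for all stepsizes on a subclass. They also give a coercive example on which it diverges. Our positive result allows noise and nonsmoothness, and our divergent examples have nearly quadratic growth.

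We borrow three ideas. Comparing with an earlier iterate comes from last-iterate analysis [15], and discounting by the growth of the metric comes from variable-metric Fejér arguments [5]. Building a function along the trajectory, with coordinates linked in a chain, follows the tradition of oracle lower bounds [10, 11].

**Notation** The norm $\|\cdot\|$ is Euclidean, $\|x\|_H^2=x^THx$, and $H_{k,j}$ is the $j$th diagonal entry of $H_k$. We fix a measurable selection $f'(x;s)\in\partial f(x;s)$, and write $F^\star=\min F$ and $\mathcal{F}_k=\sigma(S_1,\dots,S_k)$.

## 2 Models and divergences

Our models are convex functions satisfying

$$f(x;s)+\langle f'(x;s),y-x\rangle\le f_x(y;s)\le f(y;s)\quad\text{for all } y. \tag{M}$$

The property that separates them is whether they keep AdaGrad's bound on each coordinate of the step:

$$|x_{k+1,j}-x_{k,j}|\le\alpha|g_{k,j}|/H_{k,j}\quad\text{for all }k,j. \tag{S}$$

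**Linear model:** This is the left side of (M). Its step $-\alpha H_k^{-1}g_k$ satisfies (S).

**Truncated model:** This is the maximum of the linear model and $\inf_z f(z;s)$. When $g_k\ne0$, it multiplies the linear step by

$$\theta_k=\min\bigg\{1,\frac{f(x_k;S_k)-\inf_zf(z;S_k)}{\alpha\|g_k\|^2_{H_k^{-1}}}\bigg\}, \tag{4}$$

so it satisfies (S).

**Exact model:** This is $f_x(y;s)=f(y;s)$. For losses of the form $\ell(\langle a_s,x\rangle;s)$, monotonicity of $\partial\ell$ makes its step a fraction of the linear step, so (S) holds. In general (S) fails.

## 3 Stability and convergence guarantees

Our first result needs only second moments and holds for every stepsize.

**Theorem 1.** *Let Assumption A($p$) hold with $p\le1+\zeta$, where $\zeta=10^{-6}/n$. Let $x_k$ follow (2) with a model satisfying (M) and (S). For every $\alpha,\delta>0$ and $x_1$, there is $C<\infty$ such that*

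$$\mathbb{P}\Big(\sup_kF(x_k)-F^\star>R\Big)\le CR^{-\zeta/2}\quad\text{for all }R>0.$$

*In particular, the iteration is stable.*

The constant $C$ depends on the problem as well as on $\alpha,\delta,x_1$. Stability gives a convergence rate without a bounded domain.

**Corollary 3.1.** *Under the conditions of Theorem 1, the average $\overline x_k=\frac1k\sum_{i\le k}x_i$ satisfies $F(\overline x_k)-F^\star=o(k^{-1/2}\log k)$ with probability 1.*

## 4 Instability on easy problems

Following [1], we call a problem *easy* if every minimizer of $F$ minimizes almost every loss. On easy problems, truncated and exact updates with a fixed divergence never increase the divergence from a solution [1, Lemma 4.1]. Both of our counterexamples are easy.

### 4.1 Linear and truncated models

**Theorem 2.** *Let $n\ge30$ and $\alpha,\delta>0$, and choose either the linear or the truncated model. There are a convex $f:\mathbb{R}^n\to\mathbb{R}$ with a unique minimizer and a point $x_1$ such that A($p$) holds with $p=1+\frac{52}{n-29}$ and the noiseless iteration (2) satisfies $\|x_k\|\to\infty$. The function is differentiable at every iterate.*

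To see the mechanism, think of $H_{k,j}$ as the *mass* of coordinate $j$. A displaced heavy coordinate can retreat slightly while pushing a light coordinate much farther. One steep gradient then makes the second coordinate heavy, and the process repeats. A long chain of such transfers turns a unit overshoot into a displacement nearly as large as the gradients. Theorems 1 and 2 together give (3).

### 4.2 The exact model

An exact step can move far along a coordinate in which the gradient at $x_k$ vanishes. The metric does not record this motion.

**Theorem 3.** *Let $\alpha,\delta>0$ and let $\Psi:\mathbb{R}_+\to\mathbb{R}_+$ be any increasing function. There are an easy problem on $\mathbb{R}^2$ with a unique minimizer and a point $x_1$ with the following properties. Each loss is $\Lambda(s)$-Lipschitz with $\mathbb{E}\Psi(\Lambda(S))<\infty$, and iteration (2) with the exact model satisfies $\limsup_k\|x_k\|=\infty$ with probability 1.*

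Taking $\Psi(t)\ge t^2$ gives A(0). On this problem, Theorem 1 shows that the linear and truncated models are stable, and the exact model is stable with a fixed divergence. The instability arises only when the exact model and the adaptive divergence are combined.

## 5 Proofs of results from Section 3

Replacing $f(x;s)$ by $f(\alpha x;s)/(\alpha\delta)$ reduces all of our results to the case $\alpha=\delta=1$, which we assume from now on.

### 5.1 Preliminaries

We may take $p=1+\zeta$, $0\in\mathcal{X}^\star$ and $f(0;s)=0$. It suffices to treat large $R$, and constants $C$ never depend on $R$. Define $\tau_b=\inf\{k:F(x_k)>b\}$.

Choose $r_0$ so that $F\ge1$ on the sphere of radius $r_0$. Convexity gives $\|x\|\le r_0\max\{1,F(x)\}$. The subgradient inequalities at $x$ and $y$ give

$$\mathbb{E}\big(f(x;S)-f(y;S)\big)^2\le C(1+\|x\|+\|y\|)^{2p}\|x-y\|^2. \tag{5}$$

Set $q_k=\|g_k\|_{H_k^{-1}}^2$ and $\rho_k=\det H_k/\det H_{k-1}$. Condition (M) and strong convexity of the subproblem give the standard inequality [1, Lemma 6.4]

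$$\|x_{k+1}-u\|_{H_k}^2\le\|x_k-u\|_{H_k}^2-2\big[f(x_k;S_k)-f(u;S_k)\big]+q_k\quad\text{for all }u. \tag{6}$$

Since $g_{k,j}^2=H_{k,j}^2-H_{k-1,j}^2$, we have $g_{k,j}^2/H_{k,j}\le2(H_{k,j}-H_{k-1,j})$, and (S) implies

$$\|x_{k+1}-x_k\|_\infty\le1,\qquad\|x_{k+1}-x_k\|_{H_k}^2\le q_k,\qquad\|x_{k+1}-x_k\|^2\le2\log\rho_k. \tag{7}$$

For any set $I$ of times, with $\Gamma_I=\sum_{k\in I}\|g_k\|^2$,

$$\tfrac12\sum_{k\in I}q_k\le\sum_{k\in I}\operatorname{tr}(H_k-H_{k-1})\le\sqrt{n\Gamma_I},\qquad\prod_{k\in I}\rho_k\le(1+\Gamma_I)^{n/2}. \tag{8}$$

Indeed, deleting the gradients outside $I$ only increases the remaining increments and ratios, which then telescope.

Call $I$ *predictable* if $\{k\in I\}\in\mathcal{F}_{k-1}$. We use two *deviation bounds* over the first $t$ elements of a predictable set. By the Markov and Kolmogorov inequalities, each fails with probability at most $1/\lambda$.

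- Nonnegative terms with conditional means at most $v$ sum to at most $\lambda vt$.
- Martingale differences with conditional variances at most $v$ have all partial sums at most $\sqrt{\lambda vt}$ in absolute value.

### 5.2 Time spent at high levels

The time $\tau_R$ may be enormous, so we first bound the part of it spent away from the solution set.

**Lemma 5.1.** *There is a constant $c_\star\ge F(x_1)$ such that, with probability at least $1-C/R$, the set $K=\{k<\tau_R:F(x_k)>c_\star\}$ satisfies $|K|\le R^{20}$ and $\prod_{k\in K}\rho_k\le R^{14n}$.*

**Proof** Define $c_0=F(x_1)$ and

$$c_{a+1}=\max\{F(y):\|y-x\|_\infty\le1,\ F(x)\le c_a+1\},\qquad 0\le a\le n.$$

A time $i<\tau_R$ is an *$a$-step* if $F(x_i)>c_a+1$. Coordinate $j$ *jumps* at time $i$ if $|g_{i,j}|>H_{i,j}^{0.9}$. Let $N_a(k)$ count the $a$-steps before $k$. Let $m_a(k)$ be the largest $H_{i,j}$ among jumps at these steps, or $0$ if there is none.

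Put $t_l=R^{20(1.02)^l}$ for $l\ge0$. We claim that with probability at least $1-C/R$, for all $a\le n$, $l$ and $k$,

$$m_a(k)\le t_l^{0.9}\;\Longrightarrow\;N_{a+1}(k)\le t_l\;\Longrightarrow\;m_{a+1}(k)\le t_l^{0.8}. \tag{9}$$

We apply deviation bounds with $t=t_l$ and $\lambda=t^{0.1}$, a bounded number of times for each $l$, so the failure probabilities sum to $O(R^{-2})$. Before $\tau_R$ we have $\|x_i\|\le CR$. The squared gradients over the first $t$ elements of each predictable set below therefore sum to at most $CR^4t^{1.1}\le Ct^{1.3}$. A jump has $H_{i,j}^{1.8}<g_{i,j}^2$, which gives the second implication in (9).

For the first, let $b_l=c_{a+1}+1/(l+1)$ and $I_l=\{i<\tau_R:F(x_i)>b_l\}$. Set $t=t_{l+1}$ and $I=I_{l+1}\cap[1,k)$, and suppose that $|I|\le t$ and $m_a(k)\le t^{0.9}$.

Each maximal run of consecutive times in $I$ is preceded by a time $e$ with $F(x_e)\le b_{l+1}$. By the definition of $c_{a+1}$, this $e$ is an $a$-step. Throughout the run we compare with the point $u$ given by

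$$u_j=\begin{cases}x_{e+1,j}&\text{if }|x_{e+1,j}-x_{e,j}|\le t^{-0.05},\\ x_{e,j}&\text{otherwise.}\end{cases}$$

As $x_e$ lies in a fixed compact set, $F(u)\le b_{l+1}+Ct^{-0.05}$. In the second case, (S) shows that either $H_{e,j}\le t^{1/2}$ or $j$ jumps, so $H_{e,j}\le t^{0.9}$. Hence the initial terms $\|x_{e+1}-u\|_{H_e}^2$ sum, over all runs, to at most $2nt^{0.9}$.

Write $u_i$ for the comparison point at time $i$, which is $\mathcal{F}_{i-1}$-measurable. Summing (6) and using (8),

$$2\sum_{i\in I}\big[f(x_i;S_i)-f(u_i;S_i)\big]\le2nt^{0.9}+CR^2\sqrt{\Gamma_I}\le Ct^{0.9}.$$

By (5), the terms have conditional variance at most $CR^6$, so replacing $f$ by $F$ costs at most $CR^3t^{0.55}$. Thus $\sum_{i\in I}(F(x_i)-b_{l+1})\le Ct^{0.95}$, and

$$|I_l\cap[1,k)|\le C(l+2)^2t_{l+1}^{0.95}\le t_l .$$

Downward induction, starting from any $l$ with $t_l\ge k$, proves the first implication, since every $I_l$ contains the $(a+1)$-steps.

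Now suppose that $m_{a+1}(k)>t_0^{0.9}$, and take the least $l$ with $m_{a+1}(k)\le t_l^{0.9}$. Because $t_l^{0.8}\le t_{l-1}^{0.9}$, claim (9) forces $m_a(k)>m_{a+1}(k)$.

If $m_n(k)>t_0^{0.9}$, apply this observation just after the jump attaining $m_n(k)$, and repeat. We obtain times $i_0\le\dots\le i_n$ and coordinates $j_0,\dots,j_n$ with

$$H_{i_0,j_0}>H_{i_1,j_1}>\dots>H_{i_n,j_n}.$$

The entries of $H$ never decrease, so these $n+1$ coordinates are distinct, which is impossible.

Therefore $N_{n+1}(k)\le t_0$ for all $k$. Take $c_\star=c_{n+1}+1$. Then $\Gamma_K\le CR^{26}$, and (8) bounds the product. □

### 5.3 Excursions above a level

Rare samples may dominate $F$ without appearing during a short excursion. We therefore also measure levels by

$$\phi_M(x)=\mathbb{E}\min\{f(x;S),M\}\le F(x),\qquad M\in(0,\infty].$$

Fix $b\ge c_\star$ and a hitting time $\sigma\le\tau_R$ of the iterates, and suppose that $I=\{k<\sigma:\phi_M(x_k)>b\}$ is finite. For $k\in I$, let $u_k=x_e$, where $e$ is the last time before $k$ outside $I$. Let $I^+$ be $I$ together with these times $e$. Define

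$$Y_k=\min\{f(x_k;S_k),M\}-\min\{f(u_k;S_k),M\},\qquad\xi_k=Y_k-\phi_M(x_k)+\phi_M(u_k).$$

The $\xi_k$ are martingale differences. Call $k\in I$ an *outlier* if $f(u_k;S_k)>M$.

**Lemma 5.2.** *If there are at most $N\ge1$ outliers and $\prod_{k\in I}\rho_k\le A$, then*

$$\sum_{k\in I}\big(\phi_M(x_k)-b\big)\le3A\bigg[(N+1)\sum_{k\in I^+}q_k+\max_l\Big|\sum_{k\in I,\,k\le l}\xi_k\Big|\bigg].$$

**Proof** Let $\tilde\rho_k=(1+1/N)\rho_k$ at outliers and $\tilde\rho_k=\rho_k$ otherwise. Since $H_k\preceq\rho_kH_{k-1}$, every $k\in I$ satisfies

$$\|x_{k+1}-u_k\|_{H_k}^2\le\tilde\rho_k\|x_k-u_k\|_{H_{k-1}}^2-2Y_k+(N+1)q_k.$$

For a non-outlier this follows from (6). For an outlier it follows from the triangle inequality, (7) and $Y_k\le0$.

Multiply by $w_k=\prod_{i\in I,\,i\le k}\tilde\rho_i^{-1}\in[1/(3A),1]$ and telescope over each run. The initial term of a run is at most $q_e$, so $2\sum_Iw_kY_k\le(N+1)\sum_{I^+}q_k$. The weights decrease, so summation by parts bounds $|\sum_Iw_k\xi_k|$ by the maximum in the statement. Finally, $\phi_M(u_k)\le b$. □

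### 5.4 Proof of Theorem 1

We work on the event of Lemma 5.1. The parameters below are selected from deterministic lists whose lengths depend only on $n$, and we impose the deviation bounds for every candidate.

**Choosing a scale.** Let $R_i=R^{(1-60\zeta)^i}$ for $0\le i\le1400n$. All of these are at least $R^{1/2}$, and the windows $[\tau_{R_{i+1}},\tau_{R_i})$ are disjoint. Hence for some $r=R_i$, with $\beta_0=r^{1-60\zeta}$,

$$\prod_{k\in K,\ \tau_{\beta_0}\le k<\tau_r}\rho_k\le R^{0.01}\le r^{0.02}. \tag{10}$$

**Bounding the radius.** For $0\le i\le25$, set

$$\beta_i=\beta_0r^{2i\zeta},\qquad T_i=r^{0.42+40(5/6)^i},\qquad M_i=rT_i^{2/3}.$$

We show by induction that $J_i=\{k<\tau_r:\phi_{M_i}(x_k)>\beta_i\}$ has at most $T_i$ elements. For $i=0$ this follows from $J_0\subset K$.

Suppose that $F(x)\le r$ and $x=ty$ with $\|y\|=r_0$ and $t\ge1$. Then $t\le r$ and $f(x;s)\ge tf(y;s)$, so

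$$\phi_{M_i}(x)\ge t\,\phi_{M_i/t}(y)\ge t(1-Ct/M_i)\ge\|x\|/(2r_0). \tag{11}$$

Apply Lemma 5.2 with $M=M_i$, $b=\beta_{i+1}/2$ and $\sigma=\tau_r$. If $k<\tau_r$ lies outside $J_i$, then (11), (5) and (7) give $\phi_M(x_{k+1})\le C\beta_i^{1+\zeta}\le b$. Thus $I^+\subset J_i$. By (10) we may take $A=r^{0.02}$.

We have $f(x;s)\ge-\|f'(0;s)\|\|x\|$. Whenever $F(x)\le r$, it follows that

$$\mathbb{E}[f(x;S)]_+\le Cr,\qquad\mathbb{P}(f(x;S)>M)\le Cr/M,\qquad\mathbb{E}\big[\min\{f(x;S),M\}^2\big]\le CMr.$$

The deviation bounds with $\lambda=r^{0.01}$, together with (8), now give

$$N\le C\lambda T_i^{1/3},\qquad\sum_{I^+}q_k\le Cr^p\sqrt{\lambda T_i},\qquad\max_l\Big|\sum_{k\in I,\,k\le l}\xi_k\Big|\le C\sqrt\lambda\,rT_i^{5/6}.$$

As $M_{i+1}\le M_i$, each element of $J_{i+1}$ contributes at least $b\ge r^{0.98}$ to the sum in Lemma 5.2. Hence

$$|J_{i+1}|\le Cr^{0.065}T_i^{5/6}\le r^{0.07}T_i^{5/6}=T_{i+1},$$

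which completes the induction.

Since $T_{25}\le r^{0.84}$, inequality (11) shows that at most $r^{0.84}$ iterates before $\tau_r$ have norm above $2r_0\beta_{25}$. Steps have length at most $\sqrt n$, so

$$\|x_k\|\le Cr^{1-10\zeta}\quad\text{for all }k\le\tau_r. \tag{12}$$

**Bounding the level.** On the ball (12), the quantity $G=Cr^{1-9\zeta}$ bounds the root-mean-square gradient, the Lipschitz constant in (5), and the change of $F$ in one step.

Split $[r/2,r]$ into $1/\zeta$ equal intervals. By (10), for one of them, say $[\beta,\beta']$, the product of $\rho_k$ over $K\cap[\tau_\beta,\tau_{\beta'})$ is at most $r^\zeta$. Divide this interval into $40/\zeta+2$ parts of length $\Delta\ge r/C$, so that $G\le\Delta/2$. Let $\sigma$ be the minimum of $\tau_{\beta'}$ and the exit time from the ball. On our event, $\sigma=\tau_{\beta'}$.

We claim that for $0\le i\le40/\zeta+1$, at most $r^{40-i\zeta}$ times $k<\sigma$ have $F(x_k)>\beta+i\Delta$. Lemma 5.1 gives the case $i=0$. For the inductive step, put $t=r^{40-i\zeta}\ge1$ and apply Lemma 5.2 with $M=\infty$, $N=1$, $A=r^\zeta$ and $b=\beta+(i+\frac12)\Delta$. Every time in $I^+$ has $F(x_k)>\beta+i\Delta$, so $|I^+|\le t$. By Cauchy–Schwarz and (7),

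$$\|x_k-u_k\|^2\le2t\sum_{l\in K}\log\rho_l\le28nt\log R\quad\text{for }k\in I.$$

The times in $I$ satisfying this last bound form a predictable set, on which $\xi_k$ has conditional variance at most $CG^2t\log R$. With $\lambda=r^\zeta$, the deviation bounds and Lemma 5.2 show that the number of times above $\beta+(i+1)\Delta$ is at most

$$Cr^{3\zeta/2}Gt\sqrt{\log R}\,/\Delta\le r^{-\zeta}t.$$

This proves the claim. Its final case says that $F(x_k)\le\beta'-\Delta$ for all $k<\tau_{\beta'}$. One step cannot close this gap, so $\tau_{\beta'}=\infty$ and hence $\tau_R=\infty$. The total failure probability is at most $CR^{-\zeta/2}$. □

### 5.5 Proof of Corollary 3.1

Stop the process when it leaves the ball of integer radius $r$. Until then, summing (6) with $u=0$ gives $\sum_{i\le k}f(x_i;S_i)\le C(1+r^2)\operatorname{tr}H_k$. The stopped series

$$\sum_{i\ge2}\frac{\|g_i\|^2}{i\log^2i}\qquad\text{and}\qquad\sum_{i\ge2}\frac{F(x_i)-f(x_i;S_i)}{\sqrt i\log i}$$

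converge almost surely: the first has finite mean, and the second is an $L^2$-bounded martingale. Kronecker's lemma gives $\sum_{i\le k}F(x_i)=o(\sqrt k\log k)$ if the process never stops. By Theorem 1, almost surely this is so for some $r$. Jensen's inequality finishes the proof. □

## 6 Proofs of instability on easy problems

### 6.1 Proof of Theorem 2

We prescribe a sequence of affine functions, called *pieces*, and run the method on one designated piece at each iterate, using the lower bound $0$ in (4). We then define

$$f(x)=\max\Big\{\|x\|_\infty,\ \sup_{\text{pieces }P}P(x)\Big\}$$

and verify that the designated piece is the unique maximizer at each iterate.

**Parameters.** Let $m=\lfloor n/2\rfloor-1\ge14$. Name the coordinates $a_1,b_1,\dots,a_m,b_m,z_0,z_1$. Any remaining coordinate stays at zero. Take $B_0$ large and $B_i=B_{i-1}^{(m+5)/(m-3)}$. The trajectory consists of cycles $i\ge1$. For index $i$ we write $B=B_i$ and

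$$c=B^m,\quad M=B^{m+5},\quad\kappa=4^{-i},\quad r_j=B^{-1-j/m},\quad d_j=B^j\ (0\le j<m),\quad d_m=B^{m-4}.$$

A superscript $-$ refers to index $i-1$. Thus $M^-=MB^{-8}$ and $\kappa^-=4\kappa$, and $U:=d_m^-\ge B^{m-12}$.

Implicit constants depend only on $m$. We write $X\ll Y$ if $|X|\le B^{-\epsilon}Y$ for some $\epsilon=\epsilon(m)>0$, and $X\approx Y$ if $X-Y\ll|Y|$. Since $B_i$ grows doubly exponentially, fixed powers of $4^i$ are absorbed by $\ll$, uniformly in $i$, once $B_0$ is large.

In cycle $i$, let $z=z_{i\bmod2}$ and let $z'$ be the other $z$-coordinate. Put $b_0=z$ for the truncated model and $b_0=-z$ for the linear model. Define the linear forms

$$\nu_0=b_0,\qquad\nu_j=b_j-\kappa a_j\ \ (1\le j\le m),\qquad\omega=b_m-4\kappa a_m=\nu_m^-.$$

**Initialization.** We maintain the following conditions at the first iterate $x^\circ$ of each cycle.

- **(H1)** For $1\le j<m$, the masses of $b_j$ and $a_j$ are within 1% of $M^-$ and $\kappa^-M^-$. All other masses are at most $mM^-$.
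- **(H2)** For $1\le j\le m$, $b_j$ is within 1% of $d_j^-$, and $\kappa^-a_j$ is within 5% of $d_j^-/2$. Both have stayed in $[0,2d_j^-]$ so far.
- **(H3)** The preceding step increased $z$ by $1/2$.

Using the parameters of index $0$, start from $b_j=d_j$, $a_j=d_j/2$ and $z_0=z_1=0$. Take one step on the piece with linear part $M\sum_{1\le j<m}\nu_j-z_1/\sqrt3$ and value $2mM$ at $x_1$. This step is not truncated, and it establishes (H1)–(H3).

**The pieces.** A cycle uses *walls* $W_j$ and *ramps* $\ell_j$ in the order $W_0,\ell_1,W_1,\dots,\ell_m,W_m$. Set

$$T_j=\frac{Mr_{j-1}d_{j-1}^2}{c},\qquad(\mu_j,\gamma_j)=\begin{cases}\big(M^-,\ c/(Bd_{j-1}^2)\big)&j<m,\\(M,\ 0)&j=m,\end{cases}$$

and let $h$ be the mass of $z'$ at $x^\circ$. The linear parts are

$$\begin{aligned}
W_0:&\quad M(z+\omega),\\
\ell_j:&\quad\frac1{T_j}\Big[4M\sum_{l=0}^{j-1}r_ld_lb_l-\mu_jd_j(2a_j+b_j)\Big]+\gamma_j\omega &&(1\le j\le m),\\
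W_j:&\quad M(\nu_j+B^{-1/2}\nu_{j-1}+\omega)&&(1\le j<m),\\
W_m:&\quad c\nu_m-hz'/\sqrt3 .
\end{aligned}$$

Each wall is used for one step. Ramp $j$ is used until the first iterate $y_j$ with $b_j\ge d_j$, where $W_j$ takes over. We fix the constant terms as follows.

- $W_0(x^\circ)=M/B$, and $\ell_1=c$ at the next iterate.
- $\ell_{j+1}(y_j)=\ell_j(y_j)$.
- $W_j(y_j)-\ell_j(y_j)\in(0,1]$ is so small that $W_j<\ell_j$ at the preceding iterate. This is possible because $W_j-\ell_j$ increases along ramp $j$, as we show below.

Note that $T_j\ge B^3d_{j-1}^2$ and $\mu_jd_j^2=Md_{j-1}^2B^{-6}$. In $\ell_j$, the coefficient of $b_l/d_l$ for $l<j$ is $4cB^{-(2-1/m)(j-1-l)}$. The coefficient of $(2a_j+b_j)/d_j$ has size at most $cB^{-4}$.

**Motion at walls.** The step on $W_j$, $j<m$, has $q_k\asymp M$, which exceeds the value of the wall. In either model, therefore, $W_j\le0$ after the step. Let $\theta$ be the factor (4), with $\theta=1$ for the linear model.

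Wall $W_0$ gives $z$ mass $\approx M$. It lowers $z$ by $\approx1$ in the linear model and by $O(1/B)$ in the truncated model. Combined with (H3), the net change in $b_0$ is $\approx+1/2$ in both cases.

For $1\le j<m$, wall $W_j$ gives $(a_j,b_j)$ masses $\approx(\kappa M,M)$ and moves this pair by $\approx\theta(1,-1)$. It moves pair $j-1$ by $\approx\theta B^{-1/2}(1,-1)$, changing its masses by a factor $\approx1$; for $j=1$ only $b_0$ is involved.

Each of these walls raises $a_m$ and lowers $b_m$ by $O(\theta)$. After $W_0,\dots,W_{j-1}$, the masses of $(a_m,b_m)$ are $\approx\sqrt j\,(4\kappa M,M)$.

The step on $W_m$ has $q_k=O(c^2/M+M^-)\ll c$, so it is not truncated. It raises $z'$ by exactly $1/2$ and moves $(a_m,b_m)$ by $O(B^{-5})$.

**Motion on ramps.** Over $O(T_j)$ steps of ramp $j$, each squared mass changes by a relative amount $O(B^2d_{j-1}^2/(\kappa^2T_j))\ll1$. Define a *rate* to be $T_j$ times the change in one step. Dividing the gradient by the masses gives these rates:

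- $b_l$ falls at rate $\approx4r_ld_l$ for $l<j$;
- $b_j$ rises at rate $\asymp d_j$, and $a_j$ rises $1/(2\kappa)$ times as fast, to within 3%;
- for $j<m$, $a_m$ rises and $b_m$ falls at rate $O(r_{j-1}/B)$.

The ramp thus lasts $\asymp T_j$ steps. Along it, $\omega$ falls, $\nu_j$ rises at rate $\asymp d_j$, and $W_j$ rises. Substituting the rates into the ramps shows that

$$\ell_l\text{ falls at rate}\gtrsim cr_{l-1}\ \ (l<j),\qquad\ell_j\text{ falls at rate}\asymp cr_{j-1},\qquad\ell_{j+1}\text{ rises}. \tag{13}$$

For $\ell_l$ the stated rate comes from its $b_{l-1}$ term, and the only opposing term has rate $O(cB^{-4})$. For $\ell_{j+1}$, the $b_j$ term has rate $\asymp c$ and dominates the others.

The step on $W_j$, $1\le j<m$, raises none of $\ell_1,\dots,\ell_j$. Moreover,

$$\text{it lowers }\ell_j\text{ by}\gtrsim\theta cB^{1/2}/d_j\quad\text{and changes }\ell_{j+1}\text{ by }O(\theta c/d_j). \tag{14}$$

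By (13) and (14), every designated value in the cycle after $x^\circ$ is $\approx c$. On a ramp, $q_k$ is the decrease of the ramp in one linear step, which is $\ll c$. So ramp steps are not truncated.

These estimates restore (H1)–(H3). They also show that $b_0$ decreases by $O(B^{-1/2})$ in total after $W_0$, and that $\omega$ changes by $O(1)$ between $x^\circ$ and ramp $m$. By induction, $|z_0|,|z_1|\le i+1$ in cycle $i$. After $W_0$, the value of $b_0$ is at least $0.4$ and exceeds all of its values before $x^\circ$ by at least $0.4$.

**No piece is active too early.** Consider first $W_0$. At the iterates before $x^\circ$, back to the start of the previous ramp $m$ (or to $x_1$), $z$ is lower by $1/2$ and $\omega$ is at most $\ll1$ higher. At still earlier iterates, $\omega$ is lower by $\asymp U\gg i$. Hence $W_0<0$ before $x^\circ$. The same comparison shows that no earlier value of $\omega$ exceeds its values between $x^\circ$ and ramp $m$ by more than $O(1)$.

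Next let $j\ge1$. Before ramp $j$, the form $\nu_j$ is lower than at $y_j$ by $\asymp d_j$. This outweighs the other terms of $W_j$, so $W_j<0$. Along ramp $j$ we have $W_j<\ell_j$ until $y_j$.

Finally consider $\ell_j$ before ramp $j-1$, or before $x^\circ$ if $j=1$. There $b_{j-1}/d_{j-1}$ is lower by at least $0.4$ than at the point where we fixed $\ell_j\approx c$. This subtracts at least $1.6c$, and the other terms add $\ll c$, so $\ell_j<0$. Along ramp $j-1$, the difference $\ell_j-\ell_{j-1}$ increases to zero, which it reaches at $y_{j-1}$, where the wall is larger. Also $\ell_1(x^\circ)=O(c)<M/B$.

**No piece is active too late.** For $1\le j\le m$, the form $\nu_j$ of cycle $i$ never increases after $y_j$. Indeed, retreats and wall steps lower $b_j$ and do not lower $a_j$, while in later advances $a_j$ rises at least $1.8/\kappa$ times as fast as $b_j$. In particular, $\omega$ never increases after $x^\circ$.

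It follows that $W_2,\dots,W_{m-1}$ remain nonpositive forever, and that $W_1$ does so for the rest of its cycle. The same is true of $W_0$ for the rest of its cycle. In the truncated model this is because $z$ decreases. In the linear model, $W_0\le-M$ after its step, and $z$ then changes by $\ll1$. In a later cycle $i'$, the form $\omega$ has fallen by $\gtrsim B_{i'-1}^{m-4}\gg i'$, which keeps $W_0$ and $W_1$ negative.

Write $c'=B_{i'}^m$. In cycle $i'>i$ we have $W_m\le2c+O(i'M^-)\ll c'$. The initial piece is likewise at most $O(B_0^{m+5}+i')\ll c'$.

Within a cycle, suppose that $\ell_j$ exceeds the earlier ramps when ramp $j$ starts. By (13) it continues to do so, and for $j\ge2$ its lead at $y_j$ is $\gtrsim cr_{j-2}\gg c/d_j$. By (14), $\ell_{j+1}$ then exceeds all earlier ramps after the wall step. This proves by induction that no ramp returns within its cycle.

In a later cycle $i'$, only the terms $b_l$ with $l<j$ can raise $\ell_j$ appreciably. Each contributes at most

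$$O\big(B_i^{m-l}\cdot i'B_{i'}^l\big)=O(i')\,c'(B_i/B_{i'})^{m-l}\ll c'.$$

Lastly, $\|x_k\|_\infty=O(d_{m-1}/\kappa)\ll c$ in cycle $i$, and the initial piece exceeds $\|x_1\|_\infty$ at $x_1$. The designated piece is therefore the unique maximizer at every iterate.

**Growth.** A piece with $P(0)<0$ can attain the maximum in $f$ only where $\|x\|\ge\varrho:=|P(0)|/\|\nabla P\|$. We evaluate each linear part at the point where we fixed the constant term, using $\omega\ge U/3$ before ramp $m$.

For $j<m$, this gives $-W_j(0)\gtrsim MU$ and $\|\nabla W_j\|=O(M)$. Similarly $-W_m(0)\gtrsim cd_m$ and $\|\nabla W_m\|=O(c)$. Every wall thus has $\varrho\gtrsim U$ and gradient of size $O(\varrho^{1+17/(m-12)})$.

For a ramp, the linear part is at least $1.5c+\gamma_jU/3$, so $-\ell_j(0)\gtrsim c+\gamma_jU$. Also $\|\nabla\ell_j\|=O(c/d_{j-1})$. Hence

$$\varrho\gtrsim d_{j-1}+\frac{U}{Bd_{j-1}},$$

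where for $j=m$ the first term dominates. It follows that $\|\nabla\ell_j\|=O(\varrho B^{13})$ and $\varrho^2\gtrsim B^{m-13}$, so $\|\nabla\ell_j\|=O(\varrho^{1+26/(m-13)})$.

The initial piece is also negative at $0$. The radii $\varrho$ tend to infinity, so the maximum defining $f$ is locally finite. Thus $f$ is finite and convex, is affine near each iterate, and has the unique minimizer $0$ with $f(0)=0$. It satisfies A($p$) because $26/(m-13)\le52/(n-29)$. Since $b_m\ge U/2$ throughout each cycle, $\|x_k\|\to\infty$. □

### 6.2 Proof of Theorem 3

Write $x=(v,w)$, and let $\psi(t)=\sqrt{1+t^2}-1$, $\epsilon_i=8^{-i}/2$ and $x_1=(1/4,0)$. For $i\ge1$ define

$$\begin{aligned}
f(x;0)&=[-v]_++\psi(w),\\
f(x;2i-1)&=M_i\max\{0,\ 2(v-2\epsilon_i),\ v-\epsilon_i-\epsilon_iw/i\},\\
f(x;2i)&=\psi\big([v-\epsilon_i/2]_+\big).
\end{aligned}$$

Sample $s$ has probability $\pi_s>0$, with $\pi_0=1/2$, and the remaining probability goes to the zero loss. The losses are nonnegative and their only common zero is the origin, so the problem is easy and has a unique minimizer.

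We choose the constants inductively. Suppose that those for $s\le2i$ are fixed, and let *process $i$* be the iteration with all higher samples replaced by the zero loss. The optimality condition $H_k(x_k-x_{k+1})\in\partial f(x_{k+1};S_k)$ shows that in process $i$, $v$ is nonincreasing, $v\ge\epsilon_i/2$, and $w\ge0$.

We claim that the masses in process $i$ are almost surely bounded. This is immediate for $i=0$. For $i\ge1$, the gradients are bounded, so $H_k=O(\sqrt k)$. Sample $2i$ has positive frequency, and hence $v_k\downarrow\epsilon_i/2$. Eventually $v_k<\epsilon_i$, after which all odd losses vanish near the iterates.

Every later nonzero step is a proximal step on $\psi$ in one coordinate, so it has the form $t-t^+=\psi'(t^+)/H$ with $0\le t^+\le t$ and $H\ge1$. As $\psi'$ is 1-Lipschitz and bounded by 1, the mass increases by at most $\psi'(t)/H\le2(t-t^+)$. These increments have a finite sum, which proves the claim.

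Choose $h\ge1$ so that the masses in process $i$ ever exceed $h$ with probability at most $2^{-i}$. Put $R=i+1$, $\epsilon=\epsilon_{i+1}$ and $M=M_{i+1}=hR^2/\epsilon^2$. Choose the next two probabilities so that $\pi_{s+1}\le2^{-s-2}\pi_s$ and $\pi_{2i+1}\Psi(2M)\le2^{-i}$. Sample $2i+1$ is $2M$-Lipschitz and the even samples are $2$-Lipschitz, so $\mathbb{E}\Psi(\Lambda(S))<\infty$.

Consider the first draw of sample $2i+1$. With probability at least $1-2^{1-i}$, no higher sample has appeared and the masses are at most $h$. The state is then that of process $i$, so $4\epsilon\le v\le1/4$ and $w\ge0$. The sampled gradient is $(2M,0)$, and the updated masses satisfy $H_v\in[2M,3M]$ and $H_w\le h$.

Suppose that $w<R$. All three pieces of the loss vanish at $y=(2\epsilon,R)$, and

$$H_k(x_k-y)=M\big[\lambda(2,0)+\lambda'(1,-\epsilon/R)\big],$$

where

$$\lambda'=\frac{H_w(R-w)R}{M\epsilon}\in[0,\epsilon],\qquad2\lambda+\lambda'=\frac{H_v(v-2\epsilon)}M\in[4\epsilon,3/4].$$

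Thus $\lambda,\lambda'\ge0$ and $\lambda+\lambda'\le1$. The vector $H_k(x_k-y)$ is therefore a subgradient of the loss at $y$, and $x_{k+1}=y$.

Whether or not $w<R$, some iterate has $w\ge i+1$. By the Borel–Cantelli lemma, almost surely this happens for all large $i$. □
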